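\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\allowdisplaybreaks
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eu}[1]{\lVert#1\rVert_2}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{{\rm s}}

\title{An exact mean formula for flattened one-bit compression:\\
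a short convergence proof for FO-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Stollenwerk and Jacques for flattened one-bit stochastic gradient descent (FO-SGD). It rests on two observations about the compression map: \emph{(i)} its second moment can be bounded without asking whether the quantizer saturates, and \emph{(ii)} on average, it only shrinks each coordinate of its input, by a fraction equal to a tail probability of a sum of bounded independent variables. The proof therefore needs no $\ell_\infty$ flattening estimate, no union bound over coordinates or workers, and no splitting into good and bad events. The resulting bound is at least as strong as the original one in every term, and it holds for all dithering amplitudes.
\end{abstract}

\section{Introduction}

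When stochastic gradient descent (SGD) is distributed over many workers, exchanging gradients with the parameter server can cost more than computing them. A standard remedy is to quantize the gradients, either by unbiased random rounding \cite{AG17} or by keeping only their signs \cite{BW18}. The FO-SGD algorithm of Stollenwerk and Jacques \cite{SJ24} compresses the messages of both the workers and the server by a randomized Hadamard transform followed by a dithered sign quantizer. Their main result \cite[Thm.~5.5]{SJ24} is an SGD-type guarantee for convex objectives. The difficulty is that the quantizer has a fixed range: it can saturate, and this makes it biased.

Earlier work deals with saturation in two ways. One is to design a quantizer that stays unbiased. Suresh et al.\ \cite{SY17} and Mayekar and Tyagi \cite{MT19} adapt the range to the rotated vector, and Feng et al.\ \cite{FI26} use a non-uniform dithered quantizer, which they analyze one coordinate at a time. These results concern other compression maps. The other way, taken in \cite{SJ24}, is to show that with high probability no coordinate of any message saturates, using the flattening property of the randomized Hadamard transform \cite{AC09}. Four expectations are then split over such an event and its complement, and the argument draws on a general proposition and nine auxiliary statements. We know of no other proof of the theorem.

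In this work, we compute the mean of the compression map exactly, saturation included. This gives a proof that \emph{(i)} consists of one short proposition, applied once to the workers and once to the server, and the usual telescoping sum, \emph{(ii)} never estimates the compression error in mean square, and \emph{(iii)} removes both the unspecified lower bound on the dithering parameters and the factors of $N$, the number of workers, from the bias terms.

The tools are known. Controlling SGD through the bias and second moment of a quantizer is the approach of \cite[Sec.~2]{MT19}. That a dithered sign averages to a clipping function is recorded in \cite[Lemma~A.4]{SJ24}, and bounding its bias by a tail of the input is common in one-bit estimation (see, \emph{e.g.}, \cite{DMR22}). Our mean formula is an instance of the zero-bias identity of Goldstein and Reinert \cite{GR97}, which Goldstein and Wei \cite[proof of Thm.~2.1]{GW19} apply coordinatewise in nonlinear compressed sensing. The correlation of a clipped Rademacher sum with one of its signs is also studied in \cite[App.~H]{ZZ26}, for private mean estimation. Our contribution is to show that this identity, with a direct second-moment bound, replaces the whole high-probability analysis of FO-SGD.

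\section{Motivating example}

The event that some coordinate saturates says little about the bias. Take $\bs x=(1,1)^\top$, flip the signs of its entries at random, and apply the matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. The result always has one entry $0$ and one entry $\pm\sqrt2$. A quantizer with range $[-\theta\sqrt2,\theta\sqrt2]$, where $0<\theta<1$, thus saturates with probability one. Yet clipping to this range just multiplies the vector by $\theta$, and undoing the rotation and the sign flips returns $\theta\bs x$, which is arbitrarily close to $\bs x$ for $\theta$ near $1$. Formula \eqref{eq:mean} below shows that the average effect of saturation is a coordinatewise shrinkage for every input and in every dimension.

\section{Preliminaries}

We recall the setting of \cite{SJ24}. Vectors and matrices are written in bold, and $[N]:=\{1,\ldots,N\}$. Throughout, $d\geq2$, as is needed for the dithering amplitudes chosen in \cite{SJ24} to be positive.

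\paragraph{Stochastic gradients}
Given a differentiable $f:\R^d\to\R$ and a random variable $\bs\xi$, a map $g(\bs\xi,\cdot):\R^d\to\R^d$ is a \emph{stochastic gradient oracle} for $f$ if $\E[g(\bs\xi,\bs x)]=\nabla f(\bs x)$ for all $\bs x$. It is \emph{bounded by} $B>0$ if $\eu{g(\bs\xi,\bs x)}\leq B$ for all $\bs x$, and has \emph{variance bounded by} $\sigma^2$ if $\E\eu{g(\bs\xi,\bs x)-\nabla f(\bs x)}^2\leq\sigma^2$ for all $\bs x$.

\paragraph{Dithered quantization}
For $\lambda>0$ and $K\in\N$, let $\bs\tau_1,\ldots,\bs\tau_K$ be independent and uniform on $[-\lambda,\lambda]^d$, and set
\[
\cl Q_{\lambda,K}(\bs y):=\frac\lambda K\sum_{k=1}^K\sgn(\bs y+\bs\tau_k),
\]
with the sign taken entrywise. If $\tau$ is uniform on $[-\lambda,\lambda]$, then for every $y\in\R$,
\begin{equation}\label{eq:clip}
\E[\lambda\sgn(y+\tau)]=\lambda\big(2\,\Pb(\tau>-y)-1\big)=\max\{-\lambda,\min\{y,\lambda\}\}=:c(y).
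\end{equation}
The clipping function $c$ satisfies $|c(y)|\leq|y|$ and is a primitive of the indicator of $[-\lambda,\lambda]$.

\paragraph{The compression map}
Fix a \emph{universal sensing basis}, that is, an orthogonal matrix $\bs H\in\R^{d\times d}$ with $H_{ij}^2=1/d$ for all $i,j$.

\begin{definition}\label{def:Z}
Let $\bs\eps$ be uniform on $\{-1,1\}^d$ and independent of $\cl Q_{\lambda,K}$, and let $\bs H_{\bs\eps}:=\bs H\operatorname{diag}(\bs\eps)$. The \emph{$(\lambda,K)$-transform} is the random map
\[
\cl Z_{\lambda,K}(\bs x):=\bs H_{\bs\eps}^\top\cl Q_{\lambda,K}(\bs H_{\bs\eps}\bs x).
\]
\end{definition}

This is the vector that a receiver reconstructs when it is sent $\bs\eps$ and $\cl Q_{\lambda,K}(\bs H_{\bs\eps}\bs x)$.

\section{FO-SGD Algorithm}

The algorithm of \cite{SJ24} has $N$ workers, dithering amplitudes $\lambda,\lambda^\sv>0$, an integer $K\geq 1$ and step sizes $\delta_t>0$. For $t\geq0$ and $n\in[N]$, let $\bs\xi_{t,n}$, $\cl L_{t,n}$ and $\cl L_t^\sv$ be copies of $\bs\xi$, $\cl Z_{\lambda,1}$ and $\cl Z_{\lambda^\sv,K}$, respectively, all mutually independent.

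\medskip
\noindent\underline{\emph{Initialization:}} A point $\bs x_0\in\R^d$ is fixed.

\medskip
\noindent\underline{\emph{At iteration $t$:}}
\begin{itemize}
\item From each worker $n$, the server receives $\bs z_{t,n}:=\cl L_{t,n}(g(\bs\xi_{t,n},\bs x_t))$.
\item The server forms $\bs w_t:=\frac1N\sum_{n=1}^N\bs z_{t,n}$, and the workers receive $\bs v_t:=\cl L^\sv_t(\bs w_t)$.
\item The workers set $\bs x_{t+1}:=\bs x_t-\delta_t\bs v_t$.
\end{itemize}

We write $\E_t$ for the expectation conditional on the randomness of iterations $0,\ldots,t-1$, which determines $\bs x_t$.

\section{Convergence Guarantees}

The following proposition contains everything we need about the compression map.

\begin{proposition}\label{prop:Z}
Let $\lambda,B>0$, $K\in\N$, and $\bs x\in\R^d$ with $\eu{\bs x}\leq B$. Then $\bs z:=\cl Z_{\lambda,K}(\bs x)$ satisfies
\[
\text{\rm(a)}\ \ \eu{\bs z}\leq\lambda\sqrt d,\qquad
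\text{\rm(b)}\ \ \E\eu{\bs z}^2\leq\eu{\bs x}^2+\frac{\lambda^2d}K,\qquad
\text{\rm(c)}\ \ \eu{\E\bs z-\bs x}\leq2B\exp\Big(-\frac{\lambda^2d}{2B^2}\Big).
\]
\end{proposition}

\begin{proof}
Put $\bs y:=\bs H_{\bs\eps}\bs x$ and $\bs q:=\cl Q_{\lambda,K}(\bs y)$, so that $\eu{\bs y}=\eu{\bs x}$ and $\eu{\bs q}=\eu{\bs z}$. Given $\bs\eps$, the entry $q_i$ is an average of $K$ independent variables in $[-\lambda,\lambda]$, each with mean $c(y_i)$ by \eqref{eq:clip}. Hence
\[
q_i^2\leq\lambda^2\qquad\text{and}\qquad\E[q_i^2\mid\bs\eps]\leq c(y_i)^2+\lambda^2/K\leq y_i^2+\lambda^2/K.
\]
Summing over $i$ gives (a) and (b).

For (c), we have $\E z_j=\sum_iH_{ij}\,\E[\eps_jc(y_i)]$. Write $y_i=r_{ij}+H_{ij}x_j\eps_j$ with $r_{ij}:=\sum_{l\neq j}H_{il}x_l\eps_l$, and let $u$ be uniform on $[-1,1]$ and independent of $\bs\eps$. Averaging over $\eps_j$ and then using the fundamental theorem of calculus,
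\[
\E[\eps_jc(y_i)]=\tfrac12\,\E\big[c(r_{ij}+H_{ij}x_j)-c(r_{ij}-H_{ij}x_j)\big]
=H_{ij}x_j\,\Pb\big(|r_{ij}+H_{ij}x_ju|\leq\lambda\big).
\]
Since $H_{ij}^2=1/d$, we obtain the exact formula
\begin{equation}\label{eq:mean}
\E z_j=(1-p_j)\,x_j,\qquad p_j:=\frac1d\sum_{i=1}^d\Pb\big(|r_{ij}+H_{ij}x_ju|>\lambda\big).
\end{equation}
Each $r_{ij}+H_{ij}x_ju$ is a linear combination of independent centered variables in $[-1,1]$, and its coefficient vector $(H_{il}x_l)_{l\in[d]}$ has norm at most $B/\sqrt d$. Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) gives $0\leq p_j\leq2\exp(-\lambda^2d/(2B^2))$ for every $j$, and (c) follows.
\end{proof}

Applying the proposition first to the workers and then to the server gives the main result.

\begin{theorem}\label{thm:main}
Let $f:\R^d\to\R$ be convex and differentiable, with a stochastic gradient oracle bounded by $B$. For arbitrary $\alpha,\alpha^\sv>0$, set
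\begin{equation}\label{eq:param}
\lambda=\alpha B\sqrt{\tfrac{\log d}d},\qquad
\lambda^\sv=\alpha^\sv\lambda\sqrt{\log d},\qquad
\rho=2B\,d^{-\alpha^2/2},\qquad
\rho^\sv=2\alpha B\sqrt{\log d}\;d^{-(\alpha^\sv)^2/2}.
\end{equation}
Run FO-SGD with constant step size $\delta_t=\delta$, and define
\[
\bar{\bs x}_T:=\frac1{T+1}\sum_{t=0}^T\bs x_t,\qquad
\eta_T^*(\bs x_*):=\frac1{T+1}\sum_{t=0}^T\E\eu{\bs x_t-\bs x_*}.
\]
Then, for every $\bs x_*\in\R^d$,
\begin{equation}\label{eq:main}
\begin{aligned}
\E[f(\bar{\bs x}_T)]-f(\bs x_*)
&\leq\frac{\eu{\bs x_0-\bs x_*}^2}{2(T+1)\delta}+\frac\delta{T+1}\sum_{t=0}^T\E\eu{\nabla f(\bs x_t)}^2\\
&\quad+\alpha^2B^2\delta\Big(\frac{\log d}{2N}+\frac{(\alpha^\sv)^2\log^2d}{2K}\Big)
+\delta\rho^2+(\rho+\rho^\sv)\,\eta_T^*(\bs x_*).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Below, (a), (b) and (c) refer to Prop.~\ref{prop:Z}. By (a), each iterate is bounded, so all expectations are finite.

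\smallskip
\noindent\emph{Workers.} Given the past, $\bs z_{t,1},\ldots,\bs z_{t,N}$ are independent and identically distributed; let $\bs m_t$ be their mean. Applying (c) conditionally on $\bs\xi_{t,n}$ and then averaging over $\bs\xi_{t,n}$ gives $\eu{\bs m_t-\nabla f(\bs x_t)}\leq\rho$. By (a), each $\bs z_{t,n}$ has norm at most $\lambda\sqrt d$, and hence variance at most $\lambda^2d$. Their average therefore satisfies
\[
\eu{\bs w_t}\leq\lambda\sqrt d,\qquad\E_t\bs w_t=\bs m_t,\qquad
\E_t\eu{\bs w_t}^2\leq\eu{\bs m_t}^2+\frac{\lambda^2d}N\leq2\eu{\nabla f(\bs x_t)}^2+2\rho^2+\frac{\lambda^2d}N.
\]

\noindent\emph{Server.} Condition also on $\bs w_t$, and apply (c) and (b) with $(\lambda^\sv,\lambda\sqrt d)$ in place of $(\lambda,B)$. The bound in (c) then equals $\rho^\sv$. Averaging over $\bs w_t$ yields
\begin{align}
\eu{\E_t\bs v_t-\nabla f(\bs x_t)}&\leq\rho+\rho^\sv,\label{eq:bias}\\
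\E_t\eu{\bs v_t}^2&\leq2\eu{\nabla f(\bs x_t)}^2+2\rho^2+\frac{\lambda^2d}N+\frac{(\lambda^\sv)^2d}K.\label{eq:moment}
\end{align}

\noindent\emph{Update.} Let $\bs e_t:=\bs x_t-\bs x_*$. By convexity, \eqref{eq:bias}, and the expansion of $\eu{\bs e_{t+1}}^2=\eu{\bs e_t-\delta\bs v_t}^2$,
\begin{align*}
f(\bs x_t)-f(\bs x_*)\leq\scp{\nabla f(\bs x_t)}{\bs e_t}
&\leq\E_t\scp{\bs v_t}{\bs e_t}+(\rho+\rho^\sv)\eu{\bs e_t}\\
&=\frac{\eu{\bs e_t}^2-\E_t\eu{\bs e_{t+1}}^2}{2\delta}+\frac\delta2\,\E_t\eu{\bs v_t}^2+(\rho+\rho^\sv)\eu{\bs e_t}.
\end{align*}
Insert \eqref{eq:moment}, in which $\lambda^2d=\alpha^2B^2\log d$ and $(\lambda^\sv)^2d=\alpha^2B^2(\alpha^\sv)^2\log^2d$. Then take expectations and average over $t=0,\ldots,T$. The first term on the right telescopes, and by convexity the left-hand side is at least $\E[f(\bar{\bs x}_T)]-f(\bs x_*)$. This proves \eqref{eq:main}.
\end{proof}

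The theorem of Stollenwerk and Jacques can now be read off. They state it for $\alpha,\alpha^\sv\geq C$, where $C\geq2$ is a sufficiently large absolute constant; here no such restriction is needed.

\begin{corollary}[{\cite[Thm.~5.5]{SJ24}}]\label{cor:SJ}
In the setting of Thm.~\ref{thm:main}, let the oracle have variance bounded by $\sigma^2$. Then, for every $\bs x_*\in\R^d$,
\begin{align*}
\E[f(\bar{\bs x}_T)]-f(\bs x_*)
&\leq\frac{\eu{\bs x_0-\bs x_*}^2}{2(T+1)\delta}+\frac\delta{T+1}\sum_{t=0}^T\E\eu{\nabla f(\bs x_t)}^2+\frac{2\sigma^2\delta}N\\
&\quad+\alpha^2B^2\delta\Big(\frac{8\log d}N+\frac{4(\alpha^\sv)^2\log^2d}K\Big)\\
&\quad+32B^2\delta\big(Nd^{-\alpha^2/8}+\alpha^2\log(d)\,d^{-(\alpha^\sv)^2/8}\big)\\
&\quad+4B\,\eta_T^*(\bs x_*)\big(Nd^{-\alpha^2/8}+\alpha\sqrt{\log d}\;d^{-(\alpha^\sv)^2/8}\big).
\end{align*}
\end{corollary}

\begin{proof}
The first line dominates the first line of \eqref{eq:main}. The other three lines dominate, in order, the three remaining terms of \eqref{eq:main}, because $\rho^2=4B^2d^{-\alpha^2}$ and $\rho+\rho^\sv=2B\big(d^{-\alpha^2/2}+\alpha\sqrt{\log d}\;d^{-(\alpha^\sv)^2/2}\big)$.
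\end{proof}

\begin{remark}
As there is no union bound over the coordinates, the dimension can be removed from the guarantee. For any $a>0$, choose $\alpha=\alpha^\sv=a/\sqrt{\log d}$. The second line of \eqref{eq:main} then becomes
\[
B^2\delta\Big(\frac{a^2}{2N}+\frac{a^4}{2K}+4e^{-a^2}\Big)+2B(1+a)e^{-a^2/2}\,\eta_T^*(\bs x_*).
\]
\end{remark}

\section{Non-convex Convergence Rate}

The proof of \eqref{eq:bias} uses neither convexity nor the choice of step sizes. It thus also supplies, with explicit constants, the bias estimate that is sketched in \cite[Sec.~6]{SJ24} for smooth objectives. The descent argument given there then reads as follows.

\begin{proposition}
Let $f:\R^d\to\R$ be differentiable and bounded below by $f_*$, with a stochastic gradient oracle bounded by $B$. Suppose that, for some $L>0$, $f(\bs y)\leq f(\bs x)+\scp{\nabla f(\bs x)}{\bs y-\bs x}+\frac L2\eu{\bs y-\bs x}^2$ for all $\bs x,\bs y$. With the parameters \eqref{eq:param}, $T\geq1$ and $c_T:=(\sum_{t=0}^{T-1}\delta_t)^{-1}$, the iterates of FO-SGD satisfy
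\[
c_T\sum_{t=0}^{T-1}\delta_t\,\E\eu{\nabla f(\bs x_t)}^2\leq c_T\big(f(\bs x_0)-f_*\big)+(\rho+\rho^\sv)B+\frac L2(\lambda^\sv)^2d\;c_T\sum_{t=0}^{T-1}\delta_t^2.
\]
\end{proposition}

\begin{proof}
We have $\eu{\nabla f(\bs x_t)}\leq B$ by Jensen's inequality, and $\eu{\bs v_t}^2\leq(\lambda^\sv)^2d$ by Prop.~\ref{prop:Z}(a). Smoothness and \eqref{eq:bias} then give
\[
\E_tf(\bs x_{t+1})\leq f(\bs x_t)-\delta_t\eu{\nabla f(\bs x_t)}^2+\delta_t(\rho+\rho^\sv)B+\tfrac L2\delta_t^2(\lambda^\sv)^2d.
\]
Take expectations, sum over $t<T$, and use $f(\bs x_T)\geq f_*$.
\end{proof}

\appendix
\section{Auxiliary Results}

The only auxiliary result is Hoeffding's inequality \cite{Ho63}, which we recall with its standard proof.

\begin{lemma}\label{lem:hoeffding}
Let $\zeta_1,\ldots,\zeta_d$ be independent centered random variables in $[-1,1]$, let $\lambda,\gamma>0$, and let $\bs b\in\R^d$ satisfy $\eu{\bs b}\leq\gamma$. Then $\Pb(|\sum_lb_l\zeta_l|>\lambda)\leq2\exp(-\lambda^2/(2\gamma^2))$.
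\end{lemma}

\begin{proof}
By convexity, $e^{s\zeta_l}\leq\cosh s+\zeta_l\sinh s$, so $\E e^{s\zeta_l}\leq\cosh s\leq e^{s^2/2}$ for all $s\in\R$. For $s>0$, independence and Markov's inequality give $\Pb(\pm\sum_lb_l\zeta_l>\lambda)\leq\exp(-s\lambda+s^2\gamma^2/2)$. Take $s=\lambda/\gamma^2$.
\end{proof}

\end{document}
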